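# The Shape of Ensemble Curves via a General Law of Diminishing Returns

Claude

*Autonomous unpublished manuscript*

## Abstract

The loss of an ensemble falls as members are added, and the Bregman Information measures how far it can fall. Apart from monotonicity and asymptotic expansions, little is known about the shape of this curve. We prove that the cross-entropy of averaged probabilities has diminishing returns of all orders: its successive differences in the ensemble size alternate in sign. This holds for every pool of models and every test distribution, without any independence assumption. Averaged logits obey no such law, since every strictly decreasing positive finite sequence begins one of their excess loss curves. We then determine all losses and finite-dimensional averaging spaces for which the law holds. Up to an affine term, the loss must be a mixture of nonnegative quadratic forms divided by positive affine functions. In one dimension these are exactly the operator convex functions, which are thereby characterized through sample means alone. As an application, the expected losses at the first $K$ ensemble sizes determine those at sizes up to nearly $K^2$.

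## 1 INTRODUCTION

Ensembles are a standard way to improve probabilistic predictions and to quantify their uncertainty (Lakshminarayanan et al., 2017). Anyone who builds one must choose the number of members and the space in which they are averaged. Both choices depend on the *ensemble curve* $L_1,L_2,\dots$, the expected loss as a function of the number of members.

Gruber and Buettner (2023) identify the variance term of a strictly proper score as a Bregman Information. They show that it decreases whenever an ensemble is doubled, and that it vanishes in the limit. They also note two unresolved matters. Their estimator of the variance term is biased at finite ensemble sizes. Moreover, their decomposition points to logit averaging, although probability averaging may perform better.

For the squared error the whole curve is known: it equals $L_\infty+V/n$, where $V$ is the variance. For the cross-entropy, monotonicity leaves basic questions open. Can the tenth member be worth more than the third? Does a flat stretch of the curve mean that one may stop? Can a small ensemble predict the loss of a large one?

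The answers depend on the averaging space, and a single representation formula tells us when they are favorable to all orders. Our **contributions** are as follows.

- In Sections 3.1 and 3.2, we characterize the losses whose ensemble curves have diminishing returns of all orders. The one-dimensional case is a probabilistic characterization of operator convexity.
- In Sections 3.3 and 3.4, we treat exponential families and classification. Up to closure, probability averaging produces exactly the mixtures of decaying exponentials, while logit averaging produces all nonincreasing curves.
- In Section 3.5, we bound the loss of large ensembles by the losses of small ones.

## 2 BACKGROUND

We first define ensemble curves and relate them to the Bregman Information. We then recall two classical function classes and review earlier work.

### 2.1 Bregman Information and Ensemble Curves

Predictions are represented by vectors in an open convex set $U\subset\mathbb R^d$, and ensembles average these vectors. At a fixed test point, the prediction $x$ has loss $\phi(x)$. Thus $\phi$ encodes both the score and the averaging space. For the cross-entropy with label $y$,
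$$
\phi(x)=-\ln x_y \quad\text{for probabilities},\qquad \phi(x)=\mathrm{LSE}(x)-x_y\quad\text{for logits},
$$
where $\mathrm{LSE}(x)=\ln\sum_i e^{x_i}$.

**Definition 2.1** (Banerjee et al., 2005). The **Bregman Information** of a random vector $X$, generated by a convex $\phi$, is $\mathbb B_\phi[X]=\mathbb E[\phi(X)]-\phi(\mathbb E[X])$.

**Definition 2.2.** The **ensemble curve** of a pool $x_1,\dots,x_K\in U$ is
$$
L_n=\binom Kn^{-1}\sum_{|B|=n}\phi(\bar x_B),\qquad 1\le n\le K,
$$
where $B$ ranges over subsets of $\{1,\dots,K\}$ and $\bar x_B$ is the mean over $B$. The ensemble curve of exchangeable random members $X_1,X_2,\dots$ is $L_n=\mathbb E[\phi(\bar X_n)]$, where $\bar X_n=\frac1n\sum_{i\le n}X_i$.

The first curve is the one measured from $K$ trained models. The second is its expectation. For i.i.d. members with finitely many values,
$$
L_n-L_\infty=\mathbb B_\phi[\bar X_n].
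$$
This is also the amount by which the $n$-member plug-in estimator underestimates $\mathbb B_\phi[X_1]$ on average. Adding an affine function to $\phi$ only shifts a curve by a constant.

**Definition 2.3.** Write $DL_n=L_n-L_{n+1}$. A curve has **diminishing returns of all orders** if $D^jL_n\ge0$ for every $j\ge1$ and every $n$ for which this is defined.

Order one says that another member helps. Order two says that it helps no more than the previous one did. The property is preserved by averaging over test points.

### 2.2 Completely Monotone Sequences and Operator Convex Functions

A sequence $(b_n)_{n\ge1}$ is **completely monotone** if $D^jb_n\ge0$ for all $j\ge0$ and $n\ge1$. By Hausdorff's theorem (Feller, 1971), this holds if and only if
$$
b_n=\int_{[0,1]}q^{n-1}\mu(dq)
$$
for a finite positive measure $\mu$, which is then unique.

A function $f$ on an open interval $I\ni0$ is **operator convex** if it is convex in the semidefinite order on symmetric matrices of every size with spectrum in $I$. By results of Löwner (1934), Kraus (1936), and Bendat and Sherman (1955), this is equivalent to
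$$
f(t)=f(0)+f'(0)t+\int\frac{t^2}{1+\lambda t}\,\nu(d\lambda),\qquad t\in I, \tag{1}
$$
for a finite positive measure $\nu$ on $\{\lambda:1+\lambda t\ge0\text{ for all }t\in I\}$.

### 2.3 Other Results on the Ensemble Size

For convex $\phi$, order one goes back to Marshall and Proschan (1965). Burda et al. (2016) use it for importance weighted evidence bounds. Mattei and Garreau (2025) show that convexity is essentially what makes ensembles improve monotonically, and Razafindralambo et al. (2026) apply this to diffusion models. Nowozin (2018) and Lobacheva et al. (2020) study expansions in $1/n$, and the latter fit power laws to deep ensembles. Gupta et al. (2022) and Wood et al. (2023) compare averaging rules through their bias and diversity terms.

For convex functions of one variable, Popoviciu's inequality (1965) states that $L_1-2L_2+L_3\ge0$. The next instance of order two already fails: for $\phi(x)=|x|$ and random signs, the curve begins $1,\frac12,\frac12,\frac38$. To our knowledge, even order two at all ensemble sizes has not been established for the cross-entropy, and no connection with operator convexity has been made.

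Several classical ideas enter our proofs. Negative moments are commonly computed from Laplace transforms (Cressie et al., 1981). For $\phi(u)=1/u$, the sign in Lemma 3.1 amounts to the monotonicity of the mean normalized spacings of exponential lifetimes (Pledger and Proschan, 1971). Our converse uses an elementary case of Ramanujan's master theorem (Hardy, 1940). It also uses the duality between convex functions and matrix-valued measures (Lions, 1998).

## 3 A GENERAL LAW OF DIMINISHING RETURNS

This section states the results. The proofs are in Appendix B.

### 3.1 Higher Differences as Bregman Information

For a set $R$ of at least two members, let
$$
J(R)=\frac1{|R|}\sum_{i\in R}\phi(\bar x_{R\setminus\{i\}})-\phi(\bar x_R).
$$
This is the Bregman Information of the leave-one-out means of $R$. For one particular loss, every higher difference of the curve is a multiple of an average of such terms.

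**Lemma 3.1.** *Let $\phi(u,v)=v^2/u$, and consider a pool $(u_i,v_i)_{i\le K}$ with all $u_i>0$. Remove members one at a time, choosing among those remaining with probability proportional to $u_i$. For $1\le n<K$, let $R_{n+1}$ be the set of the last $n+1$ members. Then*
$$
D^{K-n}L_n=\frac{n+1}{\binom Kn}\,\mathbb E[J(R_{n+1})]\ \ge\ 0 .
$$

The law therefore holds for all positive mixtures of such losses. Table 1 lists several examples.

*Table 1: Functions covered by Lemma 3.1.*

| Setting | Nonlinear part of $\phi$ | Representation up to affine terms |
|---|---|---|
| Brier score | $\lVert x\rVert^2$ | $\sum_i x_i^2/1$ |
| Cross-entropy, probabilities | $-\ln u$ | $\int_0^1\frac{(u-1)^2}{1+\theta(u-1)}\,\theta\,d\theta$ |
| Negative Shannon entropy, per class | $u\ln u$ | $\int_0^1\frac{(u-1)^2}{1+\theta(u-1)}\,(1-\theta)\,d\theta$ |

### 3.2 A Characterization of All Losses

Our main result says that there are no other examples. Translate $U$ so that it contains the origin, and define the compact set
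$$
U^\circ=\{\theta\in\mathbb R^d:1+\theta\cdot x\ge0\text{ for all }x\in U\}.
$$
Since $U$ is open, $1+\theta\cdot x>0$ for all $\theta\in U^\circ$ and $x\in U$.

**Theorem 3.2.** *For a continuous function $\phi:U\to\mathbb R$, the following are equivalent.*

*(a) The curve of every pool has diminishing returns of all orders.*

*(b) The curve of every i.i.d. ensemble with finitely many values has diminishing returns of all orders.*

*(c) There are an affine function $\ell$ and a finite measure $\sigma$ on $U^\circ$, with values in the positive semidefinite matrices, such that*
$$
\phi(x)=\ell(x)+\int_{U^\circ}\frac{x^\top\sigma(d\theta)\,x}{1+\theta\cdot x},\qquad x\in U. \tag{2}
$$

No differentiability is assumed, yet the sign conditions force $\phi$ to be analytic. The theorem also shows that a law which holds in expectation for independent members must hold for every fixed pool.

**Corollary 3.3.** *A continuous function $f$ on an open interval is operator convex if and only if $\mathbb E[f(\bar X_n)]-f(\mathbb E[X_1])$ is completely monotone in $n$ for all i.i.d. variables taking two values in that interval.*

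In several dimensions, (2) is strictly stronger than operator convexity along every line.

**Example 3.4.** Consider the spherical score $S(p)=p/\|p\|_2$ on $k$ classes, and average the centered score vectors $x$. The loss is $-x_y-\sqrt{(1-\|x\|^2)/k}$, which is operator convex along every line. It has diminishing returns of all orders if and only if $k\le5$.

### 3.3 Exponential Families as a Special Case

When natural parameters are averaged, the negative log-likelihood is the log-partition function $A$ plus an affine function. Hence Theorem 3.2 applies with $\phi=A$.

**Example 3.5.** For a normal prediction, let $u$ be the precision and let $v$ be the precision times the mean. Then $A(u,v)=v^2/(2u)-\frac12\ln u$. By Lemma 3.1 and Table 1, the law holds even when the members predict different variances.

Many other families are excluded.

**Proposition 3.6.** *Suppose the natural parameter space is $\mathbb R^d$. If $A$ satisfies the conditions of Theorem 3.2 on some nonempty open convex set, then $A$ is quadratic.*

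In particular, the law fails at some order for the Bernoulli, categorical and Poisson families on every open set of natural parameters, however small.

### 3.4 Probability Averaging and Logit Averaging

We now turn to the cross-entropy of a mixture $\frac1n\sum_i p_i$. The outcome space is arbitrary. We assume only that the log-likelihood of each member is integrable under the test distribution, which may differ from the training distribution.

**Corollary 3.7.** *For any $K$ models there are weights $w_j\ge0$ such that*
$$
L_n=L_K+\sum_{j=1}^{K-1}w_j\,\frac{\binom{K-j}{n}}{\binom Kn},\qquad 1\le n\le K. \tag{3}
$$
*For an infinite exchangeable sequence of models, independent of the test point and with $L_\infty=\lim_nL_n>-\infty$, there is a finite positive measure $\mu$ such that*
$$
L_n=L_\infty+\int_{[0,1)}q^{n-1}\mu(dq). \tag{4}
$$

The ratio in (3) is the probability that a random sub-ensemble misses $j$ given members. The curve thus behaves as if each unit of loss disappeared once one suitable member was included. It has the form of a species accumulation curve (Good and Toulmin, 1956), turned upside down. The same argument applies to importance weighted evidence bounds. By Table 1, it also applies to the plug-in mutual information of an ensemble.

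The next result shows that (4) captures every closed constraint on these curves, and that it has no counterpart for logits. Consider classification problems with finitely many inputs and classes, and with i.i.d. members taking finitely many values. Let $\mathcal C_{\rm prob}$ and $\mathcal C_{\rm logit}$ be the sets of sequences $(L_n-L_\infty)_{n\ge1}$ obtained under the two averaging rules.

**Theorem 3.8.** *In the uniform norm:*

1. *The closure of $\mathcal C_{\rm prob}$ is the set of completely monotone sequences tending to zero.*
2. *The closure of $\mathcal C_{\rm logit}$ is the set of nonincreasing sequences tending to zero.*

*Moreover, every finite sequence $\beta_1>\dots>\beta_N>0$ is the initial segment of an element of $\mathcal C_{\rm logit}$.*

A logit ensemble can therefore be almost flat for a thousand members and then lose almost all of its variance with the next one. Equally, the bias of the plug-in estimator of $\mathbb B_{\rm LSE}$ can follow essentially any decreasing curve.

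### 3.5 Predictions for Larger Ensembles

Under (4), if each member has a fixed cost, it is optimal to stop as soon as the next gain falls below that cost. The higher orders give quantitative forecasts.

**Proposition 3.9.** *Suppose a curve has the form (4).*

1. *Whenever $D^2L_n>0$,*
$$
L_\infty\le L_n-\frac{(L_n-L_{n+1})^2}{L_n-2L_{n+1}+L_{n+2}}.
$$
2. *For $N>K$ there are explicit numbers $c_1,\dots,c_K$, depending only on $K$ and $N$, such that*
$$
0\le\sum_{n=1}^Kc_nL_n-L_N\le4e^{-K^2/N}(L_1-L_\infty).
$$

The first bound says that Aitken's extrapolation never promises too much. The second rests on the approximation of monomials by Newman and Rivlin (1976). Its sum has an unbiased estimator from $K$ trained members, and its error is small for $N\ll K^2$. For logit averaging, Theorem 3.8 shows that $L_1,\dots,L_K$ do not even predict $L_{K+1}$.

### 3.6 Practical Limitations and Future Work

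Our results concern the shape of a curve. They do not say which averaging rule has the lower loss. The constructions for Theorem 3.8 use large logits and many classes, so moderate ensembles may behave regularly under both rules.

The coefficients in Proposition 3.9 can be large. We control the bias of the resulting estimator, but not its variance. It also remains open to characterize the losses that satisfy the law up to a fixed finite order.

## 4 CONCLUSION

We determined the losses for which ensembles have diminishing returns of all orders. They are generated by squares divided by positive affine functions, and in one dimension they are the operator convex functions. The cross-entropy belongs to this class when probabilities are averaged, so small ensembles carry quantitative information about large ones. When logits are averaged, monotonicity is essentially the only general constraint.

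## References

Banerjee, A., Merugu, S., Dhillon, I. S., and Ghosh, J. (2005). Clustering with Bregman divergences. *JMLR*, 6.

Bendat, J. and Sherman, S. (1955). Monotone and convex operator functions. *Trans. Amer. Math. Soc.*, 79.

Burda, Y., Grosse, R., and Salakhutdinov, R. (2016). Importance weighted autoencoders. *ICLR*.

Cressie, N., Davis, A. S., Folks, J. L., and Policello, G. E. (1981). The moment-generating function and negative integer moments. *Amer. Statist.*, 35.

Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II. Wiley.

Good, I. J. and Toulmin, G. H. (1956). The number of new species, and the increase in population coverage, when a sample is increased. *Biometrika*, 43.

Gruber, S. G. and Buettner, F. (2023). Uncertainty estimates of predictions via a general bias-variance decomposition. *AISTATS*.

Gupta, N., Smith, J., Adlam, B., and Mariet, Z. (2022). Ensembles of classifiers: a bias-variance perspective. *TMLR*.

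Hardy, G. H. (1940). *Ramanujan*. Cambridge University Press.

Kraus, F. (1936). Über konvexe Matrixfunktionen. *Math. Z.*, 41.

Lakshminarayanan, B., Pritzel, A., and Blundell, C. (2017). Simple and scalable predictive uncertainty estimation using deep ensembles. *NeurIPS*.

Lions, P.-L. (1998). Identification du cône dual des fonctions convexes et applications. *C. R. Acad. Sci. Paris*, 326.

Lobacheva, E., Chirkova, N., Kodryan, M., and Vetrov, D. (2020). On power laws in deep ensembles. *NeurIPS*.

Löwner, K. (1934). Über monotone Matrixfunktionen. *Math. Z.*, 38.

Marshall, A. W. and Proschan, F. (1965). An inequality for convex functions involving majorization. *J. Math. Anal. Appl.*, 12.

Mattei, P.-A. and Garreau, D. (2025). Are ensembles getting better all the time? *JMLR*, 26.

Newman, D. J. and Rivlin, T. J. (1976). Approximation of monomials by lower degree polynomials. *Aequationes Math.*, 14.

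Nowozin, S. (2018). Debiasing evidence approximations: on importance-weighted autoencoders and jackknife variational inference. *ICLR*.

Pledger, G. and Proschan, F. (1971). Comparisons of order statistics and of spacings from heterogeneous distributions. In *Optimizing Methods in Statistics*. Academic Press.

Popoviciu, T. (1965). Sur certaines inégalités qui caractérisent les fonctions convexes. *An. Ştiinţ. Univ. Al. I. Cuza Iaşi*, 11.

Razafindralambo, R., Sun, R., Precioso, F., Garreau, D., and Mattei, P.-A. (2026). When are two scores better than one? Investigating ensembles of diffusion models. arXiv:2601.11444.

Schwartz, L. (1966). *Théorie des distributions*. Hermann.

Wood, D., Mu, T., Webb, A. M., Reeve, H. W. J., Luján, M., and Brown, G. (2023). A unified theory of diversity in ensemble learning. *JMLR*, 24.

## A OVERVIEW

Section B.1 lists the standard facts that we use. Section B.2 proves Lemma 3.1. The converse in Theorem 3.2 is proved in one dimension in Section B.3 and in general in Section B.4. Sections B.5 to B.7 treat the applications.

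## B MISSING PROOFS

### B.1 Preliminaries

Besides Hausdorff's theorem, we use the following facts.

- **Continuity of Laplace transforms.** If two-sided Laplace transforms of positive measures on $\mathbb R^2$ converge pointwise to a finite limit on an open convex set, then the limit is such a transform there. Its measure is unique.
- **Paley–Wiener–Schwartz theorem** (Schwartz, 1966). An entire function of exponential type on $\mathbb C^d$ that is polynomially bounded on $\mathbb R^d$ has the form $z\mapsto\langle T,e^{-i\theta\cdot z}\rangle$. Here $T$ is a compactly supported distribution in the variable $\theta$.
- **M. Riesz extension theorem.** A positive linear functional on a subspace of an ordered vector space extends positively to the whole space, provided the subspace contains an order unit.

We also use Newton's expansion of a finite sequence,
$$
L_m=\sum_{j=0}^{K-1}\binom{K-m}{j}D^jL_{K-j},\qquad 1\le m\le K. \tag{5}
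$$
The functions $m\mapsto\binom{K-m}j$ form a basis, so the coefficients are unique.

### B.2 Proof of Lemma 3.1

Write $u_B=\sum_{i\in B}u_i$, define $v_B$ likewise, and put $C_B=v_B^2-\sum_{i\in B}v_i^2$. Give member $i$ an independent exponential lifetime of rate $u_i$. The sets of survivors follow the removal process of the lemma.

Let $\pi(R)$ be the probability that this process visits $R$. The expected time spent in a nonempty $R$ is $\pi(R)/u_R$. The expected time until the first death in $B$ is $1/u_B$. Hence $1/u_B=\sum_{R\supset B}\pi(R)/u_R$, and
$$
L_m=\sum_{R\ne\emptyset}\frac{\pi(R)}{u_R}\cdot\frac1{m\binom Km}\sum_{B\subset R,\ |B|=m}v_B^2 .
$$

Let $r=|R|$. The inner sum equals $\binom{r-1}{m-1}\big(v_R^2-\frac{r-m}{r-1}C_R\big)$, where the term with $C_R$ is omitted for $r=1$. We have
$$
\frac{\binom{r-1}{m-1}}{m\binom Km}=\frac{\binom{K-m}{K-r}}{r\binom Kr},\qquad
(r-m)\binom{K-m}{K-r}=(K-r+1)\binom{K-m}{K-r+1}.
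$$
The factor multiplying $\pi(R)/u_R$ is therefore
$$
\frac{v_R^2}{r\binom Kr}\binom{K-m}{K-r}-\frac{C_R}{(r-1)\binom K{r-1}}\binom{K-m}{K-r+1}.
$$
Comparison with (5) gives
$$
n\binom KnD^{K-n}L_n=\sum_{|B|=n}\pi(B)\frac{v_B^2}{u_B}-\sum_{|R|=n+1}\pi(R)\frac{C_R}{u_R}.
$$

The process moves from $R$ to $R\setminus\{i\}$ with probability $u_i/u_R$, and $C_R=\sum_{i\in R}v_i(v_R-v_i)$. The right side is thus the expectation, over $R=R_{n+1}$, of
$$
\frac1{u_R}\sum_{i\in R}(v_R-v_i)\left[\frac{u_i(v_R-v_i)}{u_R-u_i}-v_i\right]. \tag{6}
$$

Put $c=v_R/u_R$ and $e_i=v_i-cu_i$. Then $\sum_{i\in R}e_i=0$ and $v_R-v_i=c(u_R-u_i)-e_i$. The bracket in (6) equals $-u_Re_i/(u_R-u_i)$. Hence (6) equals
$$
\sum_{i\in R}\frac{e_i^2}{u_R-u_i}
=\sum_{i\in R}\frac{(v_R-v_i)^2}{u_R-u_i}-n\frac{v_R^2}{u_R}
=n(n+1)J(R).
$$
This proves both the identity and its sign. ∎

### B.3 The Converse in One Dimension

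**Lemma B.1.** *Let $f$ be smooth and convex on an open interval $I\ni0$. If every two-valued i.i.d. ensemble has diminishing returns of all orders, then $f$ has the form (1).*

*Proof.* By convexity and the hypothesis, $b_n=\mathbb B_f[\bar X_n]$ is completely monotone for all such ensembles.

**Step 1: rare members.** For $a\in I$, let $s_a=1/(\sup I-a)$, and define
$$
\gamma_a(s)=s\,[f(a+1/s)-f(a)]-f'(a),\qquad s>s_a.
$$
Fix $c>s_a$. Let $X=a+1/c$ with probability $p$, and $X=a$ otherwise. As $p\to0$, we have $cb_n/p\to\gamma_a(cn)$. Hence $(\gamma_a(cn))_{n\ge1}$ is completely monotone.

Hausdorff's theorem gives a positive measure $m_c$ on $[0,\infty)$ with $\int e^{-cu}m_c(du)<\infty$ and
$$
\gamma_a(cn)=\int e^{-cnu}m_c(du),\qquad n\ge2.
$$
We omit $n=1$ because the Hausdorff measure may have an atom at zero.

For two rational values of $c$, the arguments $cn$ share an infinite arithmetic progression. Uniqueness in Hausdorff's theorem shows that the two measures coincide. Call the common measure $m$. Its Laplace transform converges for $s>s_a$. It equals $\gamma_a(s)$ for rational $s>2s_a$, and by continuity for all $s>2s_a$.

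It follows that $f$ is real analytic on $(a,a+1/(2s_a))$. These intervals cover $I$, so $f$ is analytic on $I$. Consequently,
$$
\gamma_a(s)=\int e^{-su}m(du)\qquad\text{for all }s>s_a. \tag{7}
$$

**Step 2: a homogeneous kernel.** Fix a compact subinterval of $I$. After an affine change of variable and the addition of an affine function, we may assume that it is $[0,1]$ and that $f(0)=f(1)=0$. Define
$$
k(s,t)=-\frac{s+t}{st}\,f\!\left(\frac s{s+t}\right),\qquad s,t>0.
$$
This function is homogeneous of degree $-1$. By (7),
$$
k(1,t)=\frac{\gamma_0(1)-\gamma_0(1+t)}t=\int e^{-u}\int_0^ue^{-tv}\,dv\,m(du).
$$
By homogeneity, each $k(s,\cdot)$ is the Laplace transform of a positive measure on $[0,\infty)$. Applying the argument to $f(1-\cdot)$ gives the same conclusion for each $k(\cdot,t)$.

Let $g(s)=\int e^{-su}\rho(du)$ be any such transform, finite for $s>0$. Then
$$
\tilde g(x):=\sum_{i\ge1}\frac{(-x)^{i-1}}{(i-1)!}\,g(i)=\int e^{-u}\exp(-xe^{-u})\,\rho(du)\ge0 .
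$$
Tonelli's theorem gives
$$
\int_0^\infty x^{-s}\tilde g(x)\,dx=\Gamma(1-s)\,g(s),\qquad0<s<1. \tag{8}
$$

**Step 3: joint positivity.** For $x,y>0$, set
$$
H(x,y)=\sum_{i,j\ge1}\frac{(-x)^{i-1}(-y)^{j-1}}{(i-1)!\,(j-1)!}\,k(i,j).
$$
Let $\lambda=x+y$, and let $L_n$ be the curve of Bernoulli members with mean $x/\lambda$. Since $L_1=0$, Hausdorff's theorem gives $L_n=\int(q^{n-1}-1)\,\mu(dq)$. Group the series by $n=i+j$, using $f(0)=f(1)=0$. We obtain
$$
xyH(x,y)=\lambda\sum_{n\ge1}\frac{(-\lambda)^{n-1}}{(n-1)!}L_n
=\lambda\int\big(e^{-\lambda q}-e^{-\lambda}\big)\,\mu(dq)\ge0 .
$$

Now apply (8), first in $x$ and then in $y$. The first integral may be exchanged with the sum over $j$, because $\tilde g\ge0$ and $k(s,j)\le k(s,1)$. For $0<s,t<1$, this yields
$$
\int_0^\infty\!\!\int_0^\infty x^{-s}y^{-t}H(x,y)\,dx\,dy=\Gamma(1-s)\,\Gamma(1-t)\,k(s,t).
$$

**Step 4: scaling.** The left side is a two-sided Laplace transform of a positive measure. Replace $(s,t)$ by $(\varepsilon s,\varepsilon t)$, multiply by $\varepsilon$, and let $\varepsilon\to0$. By homogeneity, the right side tends to $k(s,t)$. Hence $k$ is the Laplace transform of a positive measure $\rho$ on $\mathbb R^2$.

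Since $k$ is nonincreasing in each variable, $\rho$ is supported in $[0,\infty)^2$. Homogeneity and uniqueness give $\rho(cE)=c\rho(E)$ for $c>0$. In the coordinates $r(\theta,1-\theta)$, we therefore have $\rho=dr\otimes\omega(d\theta)$ with a finite measure $\omega$ on $[0,1]$. Thus
$$
f(s)=-s(1-s)\,k(s,1-s)=\int\frac{s(s-1)}{\theta s+(1-\theta)(1-s)}\,\omega(d\theta),\qquad0<s<1.
$$

Return to the original variable, and take the subinterval to be $[\alpha,\beta]$ with $\alpha<0<\beta$. On $(\alpha,\beta)$, the function $f$ is an affine function plus a finite positive mixture of the functions
$$
\frac{(t-\alpha)(t-\beta)}{1+\lambda t}=\text{affine}+(1+\lambda\alpha)(1+\lambda\beta)\frac{t^2}{1+\lambda t},\qquad\lambda\in[-1/\beta,-1/\alpha].
$$
The coefficient is nonnegative, so (1) holds on $(\alpha,\beta)$. The moments of $\nu$ are determined by the Taylor coefficients of $f$ at zero. Hence $\nu$ does not depend on $[\alpha,\beta]$. Exhausting $I$ completes the proof. ∎

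### B.4 Proof of Theorem 3.2 and Corollary 3.3

**(c) implies (a).** Write $\sigma$ as a positive semidefinite density with respect to its trace. For fixed $\theta$, the integrand in (2) is then a sum of functions $(c\cdot x)^2/(1+\theta\cdot x)$. Lemma 3.1 gives $D^jL_n\ge0$ for pools of size $n+j$. For a larger pool, average over its sub-pools of that size.

**(a) implies (b).** Take expectations over a random pool.

**(b) implies (c).** For two-valued members, $L_1\ge L_2$ is midpoint convexity. Hence $\phi$ is convex. Until Step 5, assume that $\phi$ is smooth. Subtract an affine function so that $\phi(0)=0$ and $\nabla\phi(0)=0$. In particular, $\phi\ge0$.

**Step 1: a signed representation.** For $v\in\mathbb R^d$, Lemma B.1 gives
$$
\phi(tv)=\int\frac{t^2}{1+\lambda t}\,\nu_v(d\lambda)\qquad\text{whenever }tv\in U. \tag{9}
$$
Choose $r>0$ such that $U$ contains the ball of radius $r$ about zero. Then $\nu_v$ is supported in $|\lambda|\le\|v\|/r$. Let $\phi_j$ be the homogeneous Taylor polynomial of degree $j$ at zero. By (9),
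$$
\phi_j(v)=(-1)^j\int\lambda^{j-2}\nu_v(d\lambda),\qquad j\ge2.
$$
In particular, $\nu_v$ has mass $\phi_2(v)$, and $|\phi_j(v)|\le C(\|v\|/r)^j$.

For real $u$ and $v$, the number $2^{-j}\phi_j(u+iv)$ is a Fourier coefficient of $\vartheta\mapsto\phi_j(u\cos\vartheta+v\sin\vartheta)$. Hence $|\phi_j(z)|\le C(2\|z\|/r)^j$ on $\mathbb C^d$. It follows that
$$
F(z)=\sum_{j\ge2}\frac{i^j}{(j-2)!}\,\phi_j(z)
$$
is entire of exponential type. For real $v$, we have $F(v)=-\int e^{-i\lambda}\nu_v(d\lambda)$, so $|F(v)|\le\phi_2(v)$.

The Paley–Wiener–Schwartz theorem gives a compactly supported distribution $T$ with Fourier transform $F$. Comparing Taylor coefficients shows that $T$ is real, that it annihilates affine functions, and that
$$
\langle T,(\theta\cdot x)^j\rangle=(-1)^jj(j-1)\,\phi_j(x).
$$

Let $\Omega$ be a closed ball about zero, of radius at least one, whose interior contains all points within distance one of the support of $T$. Choose $0<\delta<r$ such that $\delta\|\theta\|\le\frac12$ on $\Omega$. Put $\eta(w)=w\ln w$, with $\eta(0)=0$. Since $\eta(1+w)=w+\sum_{j\ge2}\frac{(-w)^j}{j(j-1)}$, we obtain
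$$
\phi(x)=\langle T,\eta(1+\theta\cdot x)\rangle,\qquad\|x\|\le\delta. \tag{10}
$$
Here (9) ensures that $\phi$ equals its Taylor series on this ball.

**Step 2: testing against minima of affine functions.** Fix $x_1,\dots,x_k$ of norm at most $\delta$, and put $a_i(\theta)=1+\theta\cdot x_i$. On $\Omega$, the vector $a(\theta)$ lies in $Q=[\frac12,\frac32]^k$. For $y\in(0,\infty)^k$, define
$$
e_y(a)=\sum_{\alpha\in\mathbb N_0^k}\frac{(-y)^\alpha}{\alpha!}\,\eta(\alpha\cdot a).
$$
This series converges on $Q$ together with all its derivatives, locally uniformly in $y$.

Let $\lambda=\sum_iy_i$, and let $L_n$ be the curve of members that equal $x_i$ with probability $y_i/\lambda$. Since $\phi\ge0$, condition (b) gives $L_n=\int q^{n-1}\mu(dq)$. We have $\eta(nw)=n\eta(w)+nw\ln n$, and $T$ annihilates affine functions. For $|\alpha|=n\ge1$, equation (10) therefore gives
$$
\langle T,\eta(\alpha\cdot a(\theta))\rangle=n\,\phi\Big(\frac1n\sum_i\alpha_ix_i\Big).
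$$
Summing over $\alpha$ yields
$$
\langle T,e_y(a(\theta))\rangle=\sum_{n\ge1}\frac{(-\lambda)^n}{(n-1)!}L_n=-\lambda\int e^{-\lambda q}\mu(dq)\le0. \tag{11}
$$

We now let $y$ grow exponentially. Put $V_y(w)=\exp(-\sum_iy_ie^{-w_i})$. From $\eta''(s)=\int_0^\infty e^{-ts}dt$, we get
$$
\nabla^2e_y(a)=\int_0^\infty(\nabla^2V_y)(ta)\,dt.
$$
Let $\xi_1,\dots,\xi_k$ be independent, with smooth densities that are compactly supported in $(0,\infty)$. Let $W$ be their joint distribution function. Take $y_i=e^{N\xi_i}$, and put $W_N(w)=\mathbb E[V_y(Nw)]$. The substitution $t=N\tau$ gives
$$
\nabla^2\,\mathbb E[Ne_y](a)=\int_0^\infty(\nabla^2W_N)(\tau a)\,d\tau. \tag{12}
$$

The function $W_N$ is the distribution function of $\xi+G/N$, where $G$ has independent standard Gumbel coordinates. Hence all derivatives of $W_N$ converge uniformly to those of $W$. Since $\mathbb P(G_i>s)\le e^{-s}$, each derivative of positive order is $O(e^{-\tau/2})$ at $\tau a$, uniformly in $N\ge1$ and $a\in Q$. By dominated convergence, (12) converges on $Q$, with all derivatives, to the Hessian of
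$$
\int_0^\infty\tau^{-2}W(\tau a)\,d\tau=\mathbb E\Big[\min_i\frac{a_i}{\xi_i}\Big].
$$

Convergence of the Hessians suffices to pass to the limit in (11), because $T$ annihilates affine functions. Absorbing positive constants into the $\xi_i$, we conclude that
$$
\Big\langle T,\ \mathbb E\Big[\min_i\frac{\ell_i(\theta)}{\xi_i}\Big]\Big\rangle\le0 \tag{13}
$$
for all affine functions $\ell_i$ with $\ell_i(0)>0$ and $\|\nabla\ell_i\|\le\delta\,\ell_i(0)$.

**Step 3: testing against concave functions.** Let $g$ be smooth near $\Omega$ and concave on $\Omega$. We claim that $\langle T,g\rangle\le0$. Replacing $g$ by $1+\varepsilon g$, we may assume that $g\ge\frac12$ and $\|\nabla g\|\le\delta/2$ on $\Omega$.

Let $\ell_1,\dots,\ell_k$ be tangent planes of $g$ at points of $\Omega$. Each satisfies $\ell_i\ge g\ge\frac12$ on $\Omega$. Thus (13) applies to the translates $\ell_i(\cdot+h)$ for $\|h\|\le1$.

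Integrate over $h$ against a nonnegative mollifier $\chi$ supported in the unit ball. This gives (13) with $T*\chi$ in place of $T$. Now $T*\chi$ is a smooth function supported in $\Omega$, so we may take uniform limits of test functions. Let the $\xi_i$ concentrate at one, and let the points of tangency become dense. We get $\langle T*\chi,g\rangle\le0$. Shrinking $\chi$ proves the claim.

**Step 4: a positive representation.** Consider the continuous symmetric matrix fields on $\Omega$, with the pointwise semidefinite order. On the subspace of Hessians of smooth functions, the functional $\nabla^2g\mapsto\langle T,g\rangle$ is well defined. It is positive by Step 3. The subspace contains the constant identity field, which is an order unit.

The Riesz extension and representation theorems give a finite positive semidefinite measure $\sigma$ on $\Omega$ with
$$
\langle T,g\rangle=\int\operatorname{tr}\big(\nabla^2g\;d\sigma\big).
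$$
The Hessian of $\theta\mapsto\eta(1+\theta\cdot x)$ is $xx^\top/(1+\theta\cdot x)$. Hence (10) gives the integral formula in (2) for $\|x\|\le\delta$.

Now let $v\in U$. Comparing moments shows that $\nu_v$ is the image of $v^\top\sigma v$ under $\theta\mapsto\theta\cdot v$. By (9), the formula therefore holds at $v$ as well. Moreover, $v^\top\sigma v$ vanishes on $\{\theta:\theta\cdot v<-1\}$.

If $\theta_0\notin U^\circ$, there is a neighborhood $O$ of $\theta_0$ on which $\theta\cdot v<-1$ for an open set of $v\in U$. Then $v^\top\sigma(O)v=0$ on this open set, so $\sigma(O)=0$. Thus $\sigma$ is supported in $U^\circ$.

**Step 5: removing smoothness.** Let $\phi_\varepsilon$ be a mollification of $\phi$, defined on the set $U_\varepsilon$ of points at distance more than $\varepsilon$ from the complement of $U$. It is a positive mixture of translates of $\phi$, so it satisfies (b). For small $\varepsilon$, it therefore has the form (2), with a measure $\sigma_\varepsilon$ on $U_\varepsilon^\circ$. These compact sets decrease to $U^\circ$.

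For fixed small $x$,
$$
2x^\top\sigma_\varepsilon(\mathbb R^d)\,x\le\phi_\varepsilon(x)+\phi_\varepsilon(-x)-2\phi_\varepsilon(0).
$$
Hence the masses of the $\sigma_\varepsilon$ are bounded. The affine parts are bounded because $\phi$ is locally Lipschitz. Along a subsequence, the affine parts converge and the measures converge weakly. For $x\in U$, the integrand in (2) is continuous on $U_{\varepsilon_0}^\circ$ as soon as $x\in U_{\varepsilon_0}$. Passing to the limit proves (c). ∎

For Corollary 3.3, an operator convex function satisfies (c) by (1). Conversely, Lemma B.1 and Step 5 derive (1) from two-valued ensembles alone. ∎

### B.5 Proofs of Example 3.4 and Proposition 3.6

**Example 3.4.** The centered score vectors of positive probability vectors form the open convex set
$$
U=\Big\{x\perp\mathbf 1:\ \|x\|<1,\ \ x_i>-\sqrt{(1-\|x\|^2)/k}\ \text{ for all }i\Big\}
$$
in dimension $d=k-1$. The score vector belonging to $x$ is $x+\sqrt{(1-\|x\|^2)/k}\,\mathbf 1$. It suffices to consider $\phi(x)=1-\sqrt{1-\|x\|^2}$. The Cauchy transform of the semicircle law gives
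$$
1-\sqrt{1-t^2}=\int_{-1}^1\frac{t^2}{1+\lambda t}\,\frac{\sqrt{1-\lambda^2}}\pi\,d\lambda .
$$
After affine changes of variable, this proves operator convexity on every line.

Suppose $d\le4$. Let $\theta$ consist of the first $d$ coordinates of a uniform point on the unit sphere of $\mathbb R^4$. Its one-dimensional marginals are semicircular. Hence (2) holds with $\sigma$ equal to the law of $\theta$ times half the identity matrix.

Conversely, suppose (2) holds. For every unit vector $v$, comparing moments shows that the image of $v^\top\sigma v$ under $\theta\mapsto\theta\cdot v$ is half the semicircle law. As in Step 4, $\sigma$ is supported in the unit ball. Averaging over uniform $v$ gives, for small $\varepsilon$,
$$
c\,\varepsilon^{3/2}\le\mathbb E_v\big[\operatorname{tr}\sigma\{\theta:\theta\cdot v>1-\varepsilon\}\big]\le C\varepsilon^{(d-1)/2}.
$$
The upper bound is the measure of a spherical cap. Hence $d\le4$. ∎

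**Proposition 3.6.** The function $A$ is real analytic on $\mathbb R^d$. Translate the open set so that it contains zero, and fix a direction $v$. Near zero, $A(tv)$ is an affine function plus $t^2\int(1+\lambda t)^{-1}\nu(d\lambda)$, with a compactly supported positive measure $\nu$.

Suppose that $\nu$ is not concentrated at zero, and let $\lambda_*$ be a support point of largest modulus. By analyticity, the identity persists along the real segment from zero to $-1/\lambda_*$, excluding this endpoint. The integral therefore extends holomorphically across $-1/\lambda_*$, with real values on the real axis. By the Stieltjes inversion formula, $\nu$ vanishes near $\lambda_*$, which is a contradiction.

Thus $A$ is quadratic on every line through zero. Since it is analytic, it is quadratic. ∎

### B.6 Proofs of Corollary 3.7 and Theorem 3.8

**Corollary 3.7.** At each test point, apply Theorem 3.2 and Table 1 to the likelihoods assigned by the members. Then average over test points. All terms are integrable, because the logarithm of a mean lies between the smallest and the largest logarithm.

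Formula (3) is (5) with $w_j=\binom KjD^jL_{K-j}$. For exchangeable members, taking expectations shows that $L_n-L_\infty$ is completely monotone. Hausdorff's theorem gives (4). There is no atom at one, since the sequence tends to zero. ∎

**Theorem 3.8.** The two closures are contained in the stated sets, by Corollary 3.7 and by the convexity of LSE. For the reverse inclusions, pointwise approximation suffices. Indeed, nonnegative nonincreasing sequences that converge pointwise to a sequence tending to zero converge uniformly.

*Probability averaging.* Take two classes and a fixed label, and let $0<q<1$. Each member assigns to this label the probability $e^{-t}$ with probability $q$, and $\frac12$ otherwise. Then
$$
(L_n-L_\infty)/t\to q^n\qquad\text{as }t\to\infty.
$$
Place such constructions, with parameters $q_i$, on inputs of probability $c_i/t$. On the remaining input, let all members agree. The resulting sequences tend to $\sum_ic_iq_i^n$. These finite sums approximate every sequence $\int_{[0,1)}q^{n-1}\mu(dq)$.

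*Logit averaging.* Fix $k\ge1$ and $M>k+1$. Use a class $0$, together with one class for each $k$-element subset $B$ of $\{1,\dots,M\}$. A member draws $J$ uniformly from $\{1,\dots,M\}$ and outputs the logits
$$
x_0=0,\qquad x_B=t\big((k+1)\mathbf 1\{J\in B\}-k\big).
$$
The largest coordinate of $\mathbb E[x]$ is zero. Let $\hat P_n$ be the empirical law of $n$ draws of $J$. As $t\to\infty$,
$$
\frac{L_n-L_\infty}t\to\mathbb E\Big[\max\Big\{0,\ \max_B\,(k+1)\hat P_n(B)-k\Big\}\Big].
$$
The integrand lies in $[0,1]$. It equals one for $n\le k$. For $n>k$, it vanishes whenever the draws are distinct. As $M\to\infty$, the limit therefore tends to $\mathbf 1\{n\le k\}$.

We can combine these problems on different inputs as before. Their numbers of classes can be made equal by replicating every class equally often, which adds only a constant to LSE. Every nonincreasing sequence $(\beta_n)$ tending to zero equals $\sum_k(\beta_k-\beta_{k+1})\mathbf 1\{n\le k\}$. This proves the second statement.

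Finally, mixing inputs shows that the projection of $\mathcal C_{\rm logit}$ onto its first $N$ coordinates is convex. A convex subset of $\mathbb R^N$ contains the interior of its closure. This proves the exact realization. ∎

### B.7 Proof of Proposition 3.9

By (4), $D^jL_n=\int q^{n-1}(1-q)^j\mu(dq)$ for $j\ge1$. The Cauchy–Schwarz inequality gives
$$
(DL_n)^2\le(L_n-L_\infty)\,D^2L_n,
$$
which is the first claim.

For the second claim, put $m=N-1$, and let $S+m$ be binomial with parameters $2m$ and $\frac12$. Let $T_j$ denote the Chebyshev polynomials. Substituting $q=\cos^2(\vartheta/2)$ shows that $q^m=\mathbb E[T_{|S|}(2q-1)]$. Define the numbers $c_n$ by
$$
\sum_{n=1}^Kc_nq^{n-1}=\mathbb E\big[T_{|S|}(2q-1)\,\mathbf 1\{|S|<K\}\big]+\mathbb P(|S|\ge K).
$$
Setting $q=1$ gives $\sum_nc_n=1$. Since $|T_j|\le1$ on $[-1,1]$, Hoeffding's inequality gives
$$
0\le\sum_{n=1}^Kc_nq^{n-1}-q^{N-1}\le2\,\mathbb P(|S|\ge K)\le4e^{-K^2/N},\qquad0\le q\le1.
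$$
Integrating against $\mu$, whose mass is $L_1-L_\infty$, completes the proof. ∎
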